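# Recovering a plant location instance from its M-graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Simone and Mannino turned the simple plant location problem on a digraph into a vertex packing problem on an undirected graph, its M-graph. We ask under which degree conditions this transformation can be undone. Recognizing M-graphs among the graphs with all degrees in a given interval is NP-complete if the interval contains both 3 and 4, even for planar perfect graphs, and is polynomial otherwise. The main algorithm only requires that every vertex lying in a triangle have degree at least four, so it also covers the known triangle-free case. We also prove a Whitney-type theorem: an M-graph of minimum degree at least six determines the directed triangles of its digraph and all nodes with at least two entering and two leaving arcs. Six cannot be replaced by five.

## 1. Introduction

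Graphs are finite and simple, and have vertices and edges. Digraphs have nodes and arcs; opposite arcs are allowed, but loops and parallel arcs are not. Isolated vertices and nodes are ignored. The *link* $L(u)$ of a vertex $u$ is the subgraph induced by its neighbourhood $N(u)$. We write $P_k$ and $C_k$ for the path and the cycle on $k$ vertices, and $P_3+K_1$ for $P_3$ together with an isolated vertex.

De Simone and Mannino [6] describe an instance of the simple plant location problem by a weighted digraph $D$, with an arc $(i,j)$ when it pays to supply $j$ from $i$. The *M-graph* of $D$ has the arcs of $D$ as vertices. Two arcs are adjacent if they have the same head, or if the head of one is the tail of the other. Solving the instance amounts to finding a heaviest stable set in this graph. They characterize M-graphs by Krausz-type coverings and determine which M-graphs are perfect; these give their easy instances. Perfection was studied further in [1].

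Call $D$ a *root* of $G$ if its arc set is $V(G)$ and its M-graph is $G$. For ordinary line graphs, the root is essentially unique [11] and easy to find [8]. For M-graphs, Baïou, Beaudou, Li and Limouzy [2] proved that deciding whether a root exists is NP-complete, and gave a linear-time algorithm for triangle-free graphs. (They reverse all arcs and say *facility location graphs*.) Their hard instances contain 5-wheels, so they are imperfect and have vertices of degree at least five. An earlier hardness result, for another line graph of a digraph, is in [4].

We ask which degrees make a root hard to find, and which make it essentially unique. Large minimum degree is known to help for line graphs of linear 3-uniform hypergraphs [10], but we know of no such result for M-graphs.

Section 2 gives a local description of roots, and Section 3 proves the uniqueness theorem for minimum degree six. Section 4 finds a root in polynomial time, if one exists, whenever every vertex lying in a triangle has degree at least four. Section 5 completes the classification by degree intervals. In particular, regular M-graphs can be recognized in polynomial time, while recognizing perfect M-graphs is NP-complete.

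## 2. Roots and patterns

In this section we replace roots by local data. The description of cliques below refines the one in [6, Section 4].

Two arcs are *siblings* if they have the same head. If the head of $u$ is the tail of $v$, then $u$ is a *parent* of $v$ and $v$ is a *child* of $u$.

A root is *reduced* if every arc that has an opposite also has a sibling. If $v$ has an opposite $u$ but no sibling, moving the tail of $u$ to a new node does not change the M-graph. Hence every root can be reduced.

A *pattern* at a vertex $u$ of a graph $G$ is a partition of $N(u)$ into possibly empty sets $P,C,S,O$ such that:

- $P$ and $S$ are cliques with no edge between them;
- $C\cup O$ is stable, and each of its vertices is adjacent to all of $S$;
- the edges between $P$ and $C$ form a matching;
- $|O|\le 1$, and if $O\neq\emptyset$ then $P$ and $S$ are nonempty and $P\cup O$ is a clique.

A reduced root gives a pattern at each $u$: take for $O$ the opposite arc, for $S$ the siblings, and for $P$ and $C$ the remaining parents and children. We also view a pattern as a labelling of $N(u)$ by the letters `p`, `c`, `s`, `o`, and use the words parent, child and sibling accordingly.

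A pattern at $u$ gives a *type* to every maximal clique $Q$ containing $u$, since $Q-u$ has one of the following forms.

| $Q-u$ | Type of $Q$ |
|---|---|
| $P\cup O$ | apex $u$ |
| $S\cup\{v\}$, with $v\in C\cup O$ | apex $v$ |
| $S$ | flat |
| $\{v,w\}$, with $v\in P$ and $w\in C$ | cyclic, $v\to u\to w\to v$ |

A cyclic clique carries the three *arrows* shown. A clique with an apex carries an arrow to the apex from each of its other vertices. A flat clique carries none. The types determine the pattern, as follows.

**(1)** A neighbour $v$ is in $P\cup O$ if and only if some maximal clique carries $v\to u$, and is in $C\cup O$ if and only if some maximal clique carries $u\to v$. If $v\notin S$, every maximal clique containing $u$ and $v$ carries one of these two arrows.

An assignment of types to all maximal cliques is a *consistent typing* if, at each vertex, it comes from a pattern.

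**Lemma 1.** *A graph is an M-graph if and only if it has a consistent typing.*

**Proof.** In a reduced root, a maximal clique is flat, has an apex, or is cyclic according as its arcs have one, two or three heads. The apex and the cyclic order are unambiguous, since opposite arcs lie in a common triangle and no arc has two opposites. So the patterns of the root define a consistent typing.

Conversely, take a consistent typing. Call two vertices *related* if they are equal, or adjacent with no arrow between them. If two distinct neighbours of $u$ are related to $u$, they lie with $u$ in a maximal clique carrying no arrow between them. By (1) they are related. So we have an equivalence relation.

The set $P\cup O$ at $u$ is either empty or a class. Indeed, if it has two or more members, it forms with $u$ a maximal clique of apex $u$, so its members are related. Moreover, if $v\to u$ and $w$ is related to $v$, the pattern at $v$ gives $w\to u$.

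Let the head of $u$ be its class. Let its tail be the class $P\cup O$, or a new node if this set is empty. There are no loops. There are no parallel arcs, because two children of a vertex are nonadjacent. By (1), the M-graph of this digraph is $G$. ∎

The patterns at $u$ can be listed in polynomial time. The set $P\cup O$ either has at most one vertex, or consists of two vertices and their common neighbours in $L(u)$. Within the remaining vertices, $S$ is either everything or the neighbourhood of one vertex. One pattern at each vertex also yields all maximal cliques of $G$.

## 3. When an M-graph determines its root

We now compare two roots of one graph. Call a node *thick* if it has at least two entering and two leaving arcs. Two roots *share* a node if each has a node with the same entering arcs and the same leaving arcs.

The patterns give the following fact about adjacent vertices $a,b$ in a reduced root.

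**(2)** If $a,b$ are siblings, their common neighbours are their other siblings and their children. If not, their common neighbours form at most two cliques with no edge between them. Two cliques occur only if $a,b$ are opposite or lie in a common directed triangle.

**Lemma 2.** *Let $D,D'$ be reduced roots of $G$, and let $a,b$ be distinct arcs entering a node $x$ of $D$.*

*(a) Suppose that $x$ is thick and is not shared with $D'$. Then $x$ meets exactly four arcs, and in $D'$ the arcs $a,b$ are opposite or lie in a common directed triangle.*

*(b) Suppose that each of $a,b$ has at least three neighbours that do not meet $x$. Then in $D'$ they are not opposite and lie in no common directed triangle.*

**Proof.** (a) The common neighbours of $a,b$ induce a graph $H$, which is a clique completely joined to a stable set of size at least two. The clique is the set of vertices adjacent to all others in $H$. So if $a,b$ were siblings in $D'$, they would have the same siblings and children in both roots, and $x$ would be shared. Thus they are not siblings in $D'$. By (2), $H$ consists of two nonadjacent vertices, and the claim follows.

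(b) Let $A$ and $B$ be the sets $P$ at $a$ and at $b$ in $D$. They are cliques of size at least three. No vertex of $A$ is adjacent to $b$, and no vertex of $B$ is adjacent to $a$.

If $a,b$ were opposite in $D'$, all of $A$ would consist of $D'$-children of $a$. This is impossible, as children form a stable set.

Suppose that $a\to b\to w\to a$ is a directed triangle of $D'$. The clique $A$ contains no $D'$-sibling of $a$ and at most one $D'$-child. So two of its vertices are $D'$-parents of $a$, and hence are adjacent to $w$. Likewise $B$ contains no $D'$-parent of $b$ and at most one $D'$-child. So two of its vertices are $D'$-siblings of $b$, and hence are adjacent to $w$.

In $D$, the arc $w$ is a sibling or child of both $a$ and $b$. Having two neighbours in $A$ and two in $B$, it must be opposite to both, which is impossible. ∎

**Theorem 1.** *If $G$ has minimum degree at least six, then any two roots of $G$ share all their thick nodes, and the same triples of arcs form directed triangles in both.*

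**Proof.** Reduction affects neither thick nodes nor directed triangles, so let $D,D'$ be reduced. If a thick node were not shared, parts (a) and (b) of Lemma 2 would contradict each other.

Suppose that $T$ is a directed triangle of $D'$ but not of $D$. It is a maximal clique, so it contains two $D$-siblings $a,b$. They are not siblings in $D'$, so their head $x$ in $D$ is not thick. The arcs meeting $x$ therefore form a clique, which by (2) contains $T$ and so equals $T$. This contradicts Lemma 2(b). ∎

The crowns of a Krausz-type covering [6] are the sets of arcs meeting the individual nodes. Under the hypothesis of Theorem 1, the crowns containing a triangle are determined as vertex sets. They are the crowns of the thick nodes, together with the non-cyclic maximal cliques of size at least three that lie in none of these.

**Corollary 1.** *A strongly connected digraph $D$ with all indegrees at least three is the only root of its M-graph, up to the names of the nodes.*

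**Proof.** Note that $D$ is reduced, and let $D'$ be another reduced root. By Lemma 2(a), every node of $D$ of outdegree at least two is shared. There is at least one such node.

Suppose that $u=(x,y)$ is the only arc leaving $x$, and that $y$ is shared. Then $u$ has the same siblings and children in both roots, and so the same set $P$. Since $|P|\ge2$, this determines $P\cup O$. Thus the tail of $u$ in $D'$ has the same entering arcs as $x$. It has no second leaving arc, by Lemma 2(a) with the roots exchanged. So $x$ is shared.

By strong connectivity, all nodes are shared. Finally, there is no non-reduced root, since reducing it would create a node with no entering arc. ∎

Both bounds are sharp. Take three pairs of nodes $V_0,V_1,V_2$, with all arcs from $V_i$ to $V_{i+1}$ (indices modulo 3). All indegrees are two. The M-graph is connected and all its links are $C_5$, so it is the icosahedron. Exactly eight of its twenty triangles are directed. Its automorphisms act transitively on triangles, so another root has different directed triangles.

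## 4. Graphs with no small degree in a triangle

The aim of this section is to find a root under the following assumption, which is in force throughout.

**(∗)** Every vertex lying in a triangle has degree at least four.

We shall see that most vertices impose only 2-SAT conditions on a typing. The others fall into pieces, each of which communicates with the rest of the graph through at most two bits.

An edge is a *spine* if it lies in two or more maximal cliques, and is *bare* if it lies in no triangle. A vertex is a *hub* if it meets a spine, that is, if its link is not a disjoint union of cliques. A *$j$-lollipop* is a clique $X\cup\{k\}$, with $|X|\ge2$, together with a path of $j$ edges hanging from $k$. We read its labels in the order $X$, $k$, path.

**Lemma 3.** *A hub has at most two patterns, unless its link appears in the following table.*

| Link | Patterns | Number of spines |
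|---|---|---|
| $P_3+K_1$ | `csc+p`, `ppc+c`, `cpp+c` | 1 |
| $P_4$ | `cppc`, `ppcs`, `pcsc`, `posc`, and reversals | 2 |
| $C_4$ | `opcs`, rotated or reflected | 4 |
| $C_5$ | `scppc`, rotated | 5 |
| 1-lollipop | `ppc`, `pos`, `sop`, `scp` | 1 |
| 2-lollipop | `ppcs`, `posc`, `scpp` | 2 |

*If its link is disconnected and is not $P_3+K_1$, then it has at most one pattern, or two patterns both with $S=\emptyset$.*

**Proof.** Let $L$ be the link. It has at least four vertices, and $C\cup O\ne\emptyset$ in every pattern.

*Suppose that $L$ is disconnected.* If $S\ne\emptyset$, its components are $P$ and $S\cup C$, with $|C|\ge2$, and this determines the pattern. If $S=\emptyset$, then $L$ is the clique $P$ with some disjoint pendant edges and some isolated vertices. In that case $P$ is the set of vertices of degree at least two, unless the nontrivial component is $P_3$, when there are two choices. Both descriptions apply only to $P_3+K_1$.

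From now on let $L$ be connected. A given nonempty $S$ determines $C\cup O$ and $P$. It determines $O$ too, unless $|P|=1$, when there are at most two choices.

*Suppose that $L$ has no triangle.* If $S=\emptyset$, then $L=P_4$. Otherwise $S$ is a single vertex, and all other vertices have degree at most two in $L$. A vertex of degree at least three therefore determines $S$. If there is none, then $|L|\le5$, so $L$ is $P_4$, $C_4$, $C_5$ or $P_5$. The only patterns of $P_5$ are `ppcsc` and its reversal.

*Suppose that $L$ has a triangle.* Call its maximal cliques of size at least three *large*. Each has the form $P\cup O$ or $S\cup\{v\}$. If two of them share two vertices, their intersection is $S$, and we are done. Otherwise, whenever $S\cup\{v\}$ is large, we have $C\cup O=\{v\}$, and $v$ is the only vertex of this clique with a neighbour outside it. In particular, there are at most two large cliques. If there are two, the choice of which is $P\cup O$ determines the pattern.

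So let $K$ be the only large clique. If $K=S\cup\{v\}$ in some pattern, then $|P\cup O|\le2$, and $L$ is a 1- or 2-lollipop. Otherwise every pattern has $K=P\cup O$ and $|S|\le1$, and is determined by $S$. If $L-K$ is a single vertex, then $L$ is a 1-lollipop. If not, then either $L-K$ is stable and $S=\emptyset$, or $L-K$ is a star centred at $S$. This leaves at most two choices.

The entries of the table follow directly from the definition of a pattern. ∎

A *port* is a pair $(w,Q)$, where $w$ is a vertex of degree other than two, $Q$ is a maximal clique containing $w$, and $Q-w$ is a component of $L(w)$. For example, a maximal triangle forms a port with its vertex $w$ if neither of its edges at $w$ is a spine. A port is *mute* if some pattern at $w$ makes $Q$ cyclic. Its *bit*, in a given pattern, records whether $w$ is the apex of $Q$.

**Lemma 4.** *Let $(w,Q)$ be a port.*

*(a) If it is mute, then in every pattern $w$ has no sibling and all of $N(w)-Q$ is labelled `c`.*

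*(b) Let $\sigma,\sigma'$ be patterns at $w$. If the port is mute, or has the same bit in both, then the labelling equal to $\sigma'$ on $Q-w$ and to $\sigma$ elsewhere is a pattern.*

**Proof.** (a) In a pattern making $Q$ cyclic, we have $S=\emptyset$ and $P\subseteq Q$. So the neighbours outside $Q$ are isolated in $L(w)$, and by (∗) there are at least two of them. A link with three or more components forces $S=O=\emptyset$ in every pattern. Then $P$ meets the edge $Q-w$, and so lies in it.

(b) It suffices to show that $\sigma$ and $\sigma'$ agree on $Q-w$ or agree outside it. For a mute port, use (a). Otherwise suppose that they differ on $Q-w$. Then $w$ is the apex in neither, and one of them, say $\sigma$, has a sibling in $Q$. Hence $R=N(w)-Q$ is the set $P$ of $\sigma$.

If $\sigma'$ also has a sibling in $Q$, then $R$ is its set $P$ too. If not, then $|Q|=2$ and $\sigma'$ has no siblings at all. By (∗) and the definition of a port, the clique $R$ is empty or has at least three vertices. Again it is the set $P$ of $\sigma'$. ∎

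Encode a type by one Boolean variable for each possible arrow of the clique. A pattern then becomes a 0–1 vector. Recall that a set of such vectors closed under coordinatewise majority of three is the solution set of the clauses with at most two literals that it satisfies [9]. Every set of at most two vectors is closed in this way.

**Lemma 5.** *If $w$ is not a hub and does not have degree two, its set of patterns is closed under majority.*

**Proof.** Distinct non-cyclic types of a clique have disjoint sets of arrows. So the majority of three such types is the repeated type if there is one, and is flat otherwise.

If $L(w)$ has one component, the patterns correspond to the non-cyclic types of the one maximal clique at $w$. If it has two, then $w$ has degree at least four. A pattern then gives one of the two cliques the apex $w$, and gives the other any non-cyclic type except apex $w$. Both sets are closed.

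If there are three or more components, then $S=O=\emptyset$. When $L(w)$ is stable, the patterns are the labellings by `p` and `c` with at most one `p`, and these form a closed set. A component of size at least three allows at most one pattern. A component of size two allows no pattern or three, in which the triangle has apex $w$ or one of its two cyclic types. The majority of these three is the first. ∎

Two patterns at adjacent vertices are *compatible* if they give the same type to every maximal clique containing both vertices. Repeatedly delete a pattern at $u$ if, for some edge or triangle containing $u$, it does not extend to pairwise compatible remaining patterns on that edge or triangle. This takes polynomial time, and the patterns of any consistent typing survive. We may therefore assume that every vertex has a surviving pattern.

Call a hub *wild* if at least three of its patterns survive. The link of a wild vertex appears in Lemma 3.

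**Lemma 6.** *The wild vertices with lollipop links come in pairs $u,k$, joined by a spine, where $L(u)$ is a 2-lollipop and $L(k)$ is a 1-lollipop. They lie in a maximal clique $Q=X\cup\{u,k\}$ whose apex, in every pattern at $u$, is $u$ or $k$. For each $w\in X$, the pair $(w,Q)$ is a port.*

**Proof.** Let $u$ be wild with a 2-lollipop link, whose clique is $X\cup\{k\}$. Its three patterns label $k$ differently, so $k$ is wild. The pattern `posc` gives $k$ an opposite and at least two siblings. By the table, $L(k)$ is a 1-lollipop.

Conversely, let $k$ be wild with a 1-lollipop link, and let $ku$ be its spine. Both maximal cliques at $k$ contain $u$, so $u$ is wild. Its link has a triangle, and so is a lollipop. If it were a 1-lollipop, the maximal triangle $\{k,u,z\}$ would form a port with $z$. Two of the four patterns at $k$ make this triangle cyclic, and the other two give $z$ a sibling. By Lemma 4(a), at most two survive, a contradiction.

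The claim about the apex follows from the table. For $w\in X$, take a pattern at $w$ in which $Q$ has apex $u$. Its set $S$ is $Q-\{w,u\}$, which contains $k$. So a vertex of $N(w)-Q$ with a neighbour in $Q-w$ is adjacent to $u$ or to $k$. The links of $u$ and $k$ exclude this. ∎

Call a vertex *round* if its link is $C_4$ or $C_5$. All its edges are spines.

**Lemma 7.** *Let $u$ be round.*

*(a) Let $r$ be a neighbour of $u$ with connected link. There is a common neighbour $q$ such that, among pairwise compatible patterns at $u,r,q$, the one at $r$ determines the one at $u$.*

*(b) If $u$ is wild, then each neighbour of $u$ is round and wild, or has link $P_3+K_1$ or $P_4$.*

**Proof.** For any neighbour $r$, the types of the two triangles on $ur$ determine the label of $r$ at $u$. If this label is `p` or `c`, exactly one of the triangles is cyclic. If it is `o`, exactly one has apex $u$. So these types determine the pattern at $u$, except that two choices remain when $L(u)=C_4$ and $r$ is a sibling.

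(a) Only this exception needs attention. Let $L(u)$ be the cycle $r,q,z,q'$. Since $L(r)$ is connected and has at least four vertices, we may assume that $r$ and $q$ have a common neighbour $y\neq u$. The triangle $\{u,r,q\}$ has apex $q$, so $P\cup O=\{u,r\}$ at $q$.

If $u$ labels $q$ with `o`, then at $q$ we have $P=\{r\}$ and $z\in S$. Hence $y\in C$, and $y$ is adjacent to $z$. If $u$ labels $q$ with `c`, then $z\in C$ at $q$. If in addition $y$ is adjacent to $z$, then $y\in S$, which forces $r\in O$. Thus the first choice occurs exactly when $y$ is adjacent to $z$ and $r$ does not label $q$ with `o`.

(b) Every neighbour $r$ is a hub. If $L(r)$ is disconnected and is not $P_3+K_1$, the last statement of Lemma 3 and the first paragraph above leave at most two patterns at $u$.

If $L(r)$ is connected, then $r$ is wild by (a). In $L(r)$, the vertex $u$ has exactly two neighbours, and they are nonadjacent. So $L(r)$ is not a 1-lollipop. If it were a 2-lollipop, the partner of $r$ in Lemma 6 would be a neighbour of $u$ with a 1-lollipop link, which we have just excluded. ∎

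We can now define the *pieces*.

- A *patch* is a set $I\cup N(I)$, where $I$ is a component of the subgraph induced by the round vertices, and $I$ contains a wild vertex.
- A *chain* is a component of the graph formed by the wild vertices outside the patches and the spines between them.
- A *thread* is a component of the subgraph induced by the vertices of degree two.

A *leg* of a patch is the bare edge at one of its vertices with link $P_3+K_1$. A leg is never flat. An *ear* of a piece is a maximal triangle with two vertices in the piece that forms a port with its third vertex. An ear is *mute* if this port is.

**Lemma 8.** *No spine leaves a patch $Z=I\cup N(I)$. Every maximal clique meeting $Z$ is a triangle meeting $I$, a leg or an ear. Each vertex of $Z$ lies in at most one leg or ear. The total number of legs and non-mute ears is at most two.*

**Proof.** By Lemma 7, all of $I$ is wild, and the vertices of $Z-I$ have link $P_3+K_1$ or $P_4$. For $u\in I$, call $r\in N(u)-I$ *private* if both its neighbours on the cycle $L(u)$ are outside $I$.

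If $r$ is not private, it has two spines to $I$, and all its maximal cliques meet $I$. If $r$ is private, it has exactly one maximal clique not containing $u$. This is a leg, or a triangle $\{r,r',w\}$ with $r'\in N(u)-I$. In the latter case the spines at $r'$ are $r'u$ and $r'r$, so $r'$ is also private and the triangle is an ear. This proves the first three claims. We charge these legs and ears to $u$.

A neighbour with link $P_3+K_1$ is labelled `s` or `c` by every surviving pattern at $u$. Two such neighbours would leave at most two patterns. So at most one leg is charged to $u$.

Suppose that $I=\{u\}$. If $L(u)=C_4$, there are two ears and no leg. If $L(u)=C_5$, there are two ears and one leg, say at $r$. All three patterns that do not label $r$ with `p` survive. Each ear has its two vertices in $N(u)$ labelled `s` and `c` by one of them. At the vertex labelled `c`, a compatible pattern begins with `cp` and ends at the ear, so it is `cppc`. This makes the ear cyclic. Hence both ears are mute.

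If $|I|\ge2$, each $u\in I$ has at most two private neighbours, and so is charged at most once. This settles $|I|=2$, so let $|I|\ge3$.

A vertex of $Z$ with three neighbours in $I$ has three spines, and therefore belongs to $I$. It follows that, for each $v\in I$, the set $I\cap N(v)$ is either the whole cycle $L(v)$ or a path on at most three vertices.

Suppose that $u$ has a private neighbour. Then $|I\cap N(u)|\le2$. If this set were $\{u'\}$, then $u$ would be isolated in $I\cap N(u')$, giving $I=\{u,u'\}$. So it is an edge $u'u''$. The path $I\cap N(u')$ is then either $u,u''$ or $u,u'',y$ for some $y$.

In the second case, $I\cap N(u'')$ is the path $u,u',y$, and $I\cap N(y)=\{u',u''\}$. Thus $I=\{u,u',u'',y\}$, and only $u$ and $y$ can have private neighbours.

In the first case, $I$ is a triangle. Suppose that all three of its vertices are charged. Each $v\in I$ then has link $C_5$ and exactly one private neighbour, which carries a leg. Of the three patterns available at $v$, two make $I$ cyclic and the third gives it apex $v$. The third is compatible with no surviving pattern at another vertex of $I$. So $v$ is not wild, a contradiction. ∎

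In particular, the pieces are pairwise disjoint. An *anchor* of a chain is a vertex outside it that is joined to it by a spine. An anchor lies in no piece and has at most two surviving patterns.

**Lemma 9.** *A chain $\Gamma$ is a path or a cycle with at most two anchors, and its vertices have $P_4$ or lollipop links. One of the following holds.*

*(a) $\Gamma$ is a triangle, and the other maximal cliques meeting it are three ears, at least two of them mute.*

*(b) Every maximal clique meeting $\Gamma$ lies in $\Gamma$, contains an anchor, or is a clique $Q$ as in Lemma 6.*

**Proof.** No vertex of $\Gamma$ is round, so each meets at most two spines. Hence $\Gamma$ is a path or a cycle, with at most two anchors.

Suppose that $v\in\Gamma$ has link $P_3+K_1$ and spine $vv'$. The pattern at $v'$ determines the one at $v$, so $v'\in\Gamma$. As $v'$ meets at most two spines, some triangle $\{v,v',w\}$ forms a port with $w$. Of the three patterns at $v$, one makes it cyclic and another gives $w$ a sibling. This contradicts Lemma 4(a).

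A vertex $v\in\Gamma$ with two spines lies in three maximal cliques. One is a triangle $T(v)$ containing both spines, and each of the others contains one of them. Suppose that $T(v)\ne T(v')$ whenever $v,v'$ are consecutive and both triangles are defined. Then these are the two maximal cliques on $vv'$, and (b) follows, using Lemma 6 at the ends.

Suppose instead that $T(v)=T(v')=\{v,v',z\}$. Each of these three vertices meets at least two spines, so by Lemma 6 the links of $v$ and $v'$ are $P_4$. The second triangle $\{v,v',w\}$ on $vv'$ forms a port with $w$.

Read $L(v)$ starting from $w$. The types of the two triangles on $vz$ distinguish all patterns at $v$, except `pcsc` from `posc`. By Lemma 4(a), these two do not both survive. Hence $z$ is wild and $\Gamma=\{v,v',z\}$. By symmetry, $\Gamma$ has three ears.

Only two patterns at $v$ make $\Gamma$ cyclic, so some surviving pattern gives it an apex. The compatible pattern at that apex is `cppc`, which makes two ears cyclic. This is (a). ∎

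**Theorem 2.** *Let $G$ be a graph in which every vertex lying in a triangle has degree at least four. In polynomial time one can find a root of $G$ or decide that none exists.*

**Proof.** Call a maximal clique *inner* if it meets a piece, unless it is a leg, or meets a chain and contains one of that chain's anchors. Let $Q$ be an inner clique meeting the piece $Z$. By Lemmas 6, 8 and 9, and directly for threads, each $w\in Q-Z$ forms a port with $Q$. We call these the ports of $Z$.

Such a vertex $w$ lies in no piece. Indeed, the only port at a vertex of a piece is the one formed by a leg.

The *terminals* of a piece are the following binary quantities:

- the directions of the legs that meet it;
- the choices of surviving patterns at its anchors;
- the bits of its non-mute ports.

The bits of the ports in Lemma 6 are always zero. Apart from these, each piece has at most two terminals. This follows from Lemmas 8 and 9, and is clear for threads.

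Call values of the terminals *feasible* if they are attained by patterns that agree on the types of all maximal cliques meeting the piece. Here we choose patterns at the vertices of the piece, surviving patterns at its anchors, and a separate pattern for each port $(w,Q)$, which is used only for the type of $Q$.

Feasibility can be tested in polynomial time. For a thread or a chain, use dynamic programming along the path or cycle. Each of its vertices has at most seven patterns, and two of them in a common inner clique are at distance at most two along it. For a patch, try each pattern at one vertex of $I$. The rule in the proof of Lemma 7(a) then gives the patterns on all of $I$, and the legs and ears can be checked separately.

Now build a 2-SAT formula. Take one set of arrow variables for each maximal clique that is not inner. For an inner clique, take a separate set for each of its ports. Every terminal that is not constant is then a literal. Impose the following conditions.

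1. At each non-hub outside the pieces, the variables encode a pattern.
2. At each hub outside the pieces, they encode a surviving pattern.
3. Each leg carries exactly one arrow.
4. The terminals of each piece take feasible values.

All of these are expressible by clauses with at most two literals. For condition 1 use Lemma 5. For condition 2, at most two patterns survive. For condition 4, at most two terminals vary.

A consistent typing satisfies the formula. Conversely, a satisfying assignment gives types to the cliques that are not inner. For each piece, choose patterns attaining its terminal values, and use them to type its inner cliques. The other cliques meeting the piece have their types fixed by the terminals. So every vertex of a piece has a pattern.

A vertex outside the pieces has a pattern given by the assignment, and only the types at its ports have been replaced. By Lemma 4(b), applied to one port at a time, it still has a pattern. The typing is consistent, and the proof of Lemma 1 constructs a root. ∎

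## 5. When an M-graph can be recognized

It remains to treat small degrees. We say that a bare edge *points to* its apex. A vertex $u$ whose maximal cliques are one triangle $T$ and one bare edge $e$ has exactly the following options.

| Type of $T$ | Type of $e$ |
|---|---|
| apex $u$ | flat, or pointing away from $u$ |
| cyclic | pointing away from $u$ |
| flat, or another apex | pointing to $u$ |

Triangles with pendant edges also appear in the clause gadget of [2].

We use the following theorem of Cornuéjols [5]. Suppose that each vertex $v$ of a graph has a set $B_v$ of allowed degrees, and that $B_v$ omits no two consecutive integers between its minimum and maximum. Then one can decide in polynomial time whether some spanning subgraph has all its degrees allowed.

**Lemma 10.** *M-graphs can be recognized in polynomial time among graphs of maximum degree at most three.*

**Proof.** Deleting the bare edges leaves components that are single vertices, triangles, diamonds ($K_4$ minus an edge) or copies of $K_4$. Call a component a *junction* if it meets three bare edges. A junction is a vertex or a triangle, and every other component meets at most two bare edges.

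No edge at a one-vertex junction is flat. Suppose that a bare edge $uz$ at a triangular junction $T\ni u$ is flat. Then $T$ has apex $u$. Make $T$ flat and let $uz$ point to $u$. The typing stays consistent, since $z$ had only the sibling $u$ and no child, and now has only the child $u$ and no sibling. So we may require that no bare edge at a junction be flat.

The condition at a junction is then that the number of edges pointing to it lie in $\{0,1\}$ for a vertex, and in $\{0,2,3\}$ for a triangle.

The other components and the bare edges form paths and cycles. Those meeting no junction can be tested by dynamic programming. For a path between two junctions, dynamic programming gives the relation $R\subseteq\{0,1\}^2$ that records which of its end edges can point to their junctions. A path with only one junction gives a unary relation. If a relation is empty, there is no root.

Each nonempty relation can be imposed by degree constraints. Unary relations and products of them use pendant vertices. A symmetric relation uses one vertex of degree two. The two remaining relations are implications, and use two consecutive vertices of degree two with allowed sets $\{0,1\}$ and $\{1\}$. Cornuéjols' theorem now applies. ∎

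**Lemma 11.** *Recognizing M-graphs is NP-complete among planar perfect graphs with all degrees three or four.*

**Proof.** A root is a certificate. For hardness we reduce from Cubic Planar Monotone 1-in-3 SAT, which is NP-complete [7]. There, each clause has three unnegated variables, each variable occurs three times, and the incidence graph is planar. One asks for an assignment making exactly one variable true in each clause.

Our building block is a diamond with triangles $\{a,b,l\}$ and $\{a,b,r\}$. Each of $b,l,r$ will receive one bare edge, and $a$ none. The link of $b$ is $P_3+K_1$. Its three patterns, together with the table above, give three states.

- *State $b$.* The triangles have apexes $l$ and $r$. The bare edge at $b$ points to $b$. Each of the other two is flat or points away.
- *State $l$.* The triangle $\{a,b,l\}$ has apex $b$, and the other is cyclic, with $a\to b\to r\to a$. The bare edge at $l$ points to $l$, and the other two point away.
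- *State $r$.* The same, with $l$ and $r$ exchanged.

In each state, $a$ also has a pattern.

For each variable, take six diamonds and join $r_i$ to $l_{i+1}$, with indices modulo 6. If diamond $i$ is in state $l$, the edge at $r_i$ points to $l_{i+1}$, so diamond $i+1$ is in state $l$. State $r$ propagates in the other direction. Hence all six are in the same state. Each of the three states is possible; in state $b$, the joining edges are flat.

So the edges at $b_1,\dots,b_6$ either all point away from the ring, which we call *true*, or all point to it, which we call *false*.

For each clause, take one diamond, and assign its vertices $b,l,r$ to the three variables of the clause. Colour its $a,b$ with 0 and its $l,r$ with 1. In each ring, colour $a_i,b_i$ with $i \bmod 2$, and $l_i,r_i$ with the other colour.

Number the occurrences of each variable in their planar cyclic order. For the $j$th occurrence, join the assigned clause vertex to whichever of $b_{2j-1},b_{2j}$ has the other colour. Join each unused $b_i$ to a vertex $z$ of a new $K_4$. This last edge can point either way, since the $K_4$ can be flat or have apex $z$.

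Every vertex receives at most one joining edge, so these edges are bare. The graph is planar, and its degrees are three and four. The edges at a clause diamond are not flat, so the diamond has a state exactly when one of them points to it and two point away. By Lemma 1, a root exists if and only if the formula has the required assignment.

Finally, consider an odd hole or odd anti-hole. It is 2-connected, so it avoids the copies of $K_4$, which are attached by bridges. It cannot contain both $a$ and $b$ from one diamond, since the closed neighbourhood of $a$ lies in that of $b$. Our colouring is therefore a proper 2-colouring of it, which is impossible. A graph with no odd hole and no odd anti-hole is perfect [3]. ∎

We can now state the classification.

**Theorem 3.** *Let $d\le d'$ be nonnegative integers, with $d'=\infty$ allowed. Consider the problem of recognizing M-graphs among the graphs with all degrees in $[d,d']$. If $d\le3$ and $d'\ge4$, it is NP-complete, even for planar perfect graphs. Otherwise it is solvable in polynomial time.*

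**Proof.** The first case is Lemma 11. Otherwise, either $d\ge4$ and Theorem 2 applies, or $d'\le3$ and Lemma 10 applies. ∎

## References

[1] M. Baïou and F. Barahona, On a connection between facility location and perfect graphs, IBM Research Report RC24885 (2009).

[2] M. Baïou, L. Beaudou, Z. Li and V. Limouzy, On a class of intersection graphs, arXiv:1306.2498 (2013).

[3] M. Chudnovsky, N. Robertson, P. Seymour and R. Thomas, The strong perfect graph theorem, Ann. of Math. 164 (2006) 51–229.

[4] V. Chvátal and C. Ebenegger, A note on line digraphs and the directed max-cut problem, Discrete Appl. Math. 29 (1990) 165–170.

[5] G. Cornuéjols, General factors of graphs, J. Combin. Theory Ser. B 45 (1988) 185–198.

[6] C. De Simone and C. Mannino, Easy instances of the plant location problem, Report R. 427, IASI-CNR, Roma (1996).

[7] C. Moore and J.M. Robson, Hard tiling problems with simple tiles, Discrete Comput. Geom. 26 (2001) 573–590.

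[8] N.D. Roussopoulos, A max{m,n} algorithm for determining the graph H from its line graph G, Inform. Process. Lett. 2 (1973) 108–112.

[9] T.J. Schaefer, The complexity of satisfiability problems, Proc. 10th ACM Symposium on Theory of Computing (1978) 216–226.

[10] P.V. Skums, S.V. Suzdal and R.I. Tyshkevich, Edge intersection graphs of linear 3-uniform hypergraphs, Discrete Math. 309 (2009) 3500–3517.

[11] H. Whitney, Congruent graphs and the connectivity of graphs, Amer. J. Math. 54 (1932) 150–168.
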